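\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hpsi}{\widehat\psi_T}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Pro}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Def}[Lem]{Definition}
\theoremstyle{definition}
\newtheorem{Rem}[Lem]{Remark}

\begin{document}

\begin{center}
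{\bfseries\Large Cram\'er-type expansion and large deviations\\[1mm]
for drift estimation in a subcritical affine two factor model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications}: 62F12, 60F10, 62M05.}
\footnotetext{\textit{Key words and phrases}: affine process, maximum likelihood estimator, large deviations, moderate deviations, principal eigenvalue.}}

\begin{abstract}
The maximum likelihood estimator of the four drift parameters of a continuously observed subcritical affine two factor model is known to be consistent and asymptotically normal. For the same parameter values, we describe its error on every scale from $T^{-1/2}$ to $1$. We prove a Cram\'er-type expansion with an explicit cubic term, which yields the exact zone of normal approximation, and a full large deviation principle. The least squares estimator, in contrast, is not exponentially consistent.
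\end{abstract}

\section{Introduction}

The subject of this paper is the affine two factor model
\begin{equation}\label{model}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sqrt{Y_t}\,\dd L_t,\\
\dd X_t=(m-\theta X_t)\,\dd t+\sqrt{Y_t}\,\dd B_t,
\end{cases}\qquad t\ge0,
\end{equation}
driven by independent standard Wiener processes $L$ and $B$. Its first coordinate is a Cox--Ingersoll--Ross (CIR) process, which acts as the stochastic variance of the mean reverting second coordinate. Barczy, D\"oring, Li and Pap \cite[Theorems 5.2 and 7.2]{BDLP} studied the maximum likelihood estimator (MLE) $\hpsi$ of $\psi=(a,b,m,\theta)$ based on $(Y_t,X_t)_{t\in[0,T]}$. For
\[
\psi\in\Theta:=(1/2,\infty)\times(0,\infty)\times\RR\times(0,\infty)
\]
they proved that $\hpsi$ is strongly consistent and that
\begin{equation}\label{clt}
\sqrt T(\hpsi-\psi)\stackrel{\mathcal L}{\longrightarrow}\mathcal N_4\big(0,\cJ(\psi)^{-1}\big)\qquad\text{as }T\to\infty,
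\end{equation}
where $\cJ(\psi)$ is the Fisher information per unit time.

We strengthen \eqref{clt} on the whole of $\Theta$. First, let $e^\top\cJ(\psi)^{-1}e=1$ and $\eta>0$, and let $\Phi$ be the standard normal distribution function. Theorem \ref{Thm_Cramer} states that
\[
\frac{\PP(\sqrt T\,e^\top(\hpsi-\psi)>x)}{1-\Phi(x)}
=\exp\left\{\kappa(e)\frac{x^3}{\sqrt T}+O\left(\frac{x^4}{T}+\frac{1+x}{T^{1/4-\eta}}\right)\right\}
\]
uniformly in $0\le x\le c_0\sqrt T$, with an explicit $\kappa(e)$. Thus the \emph{relative} error in \eqref{clt} vanishes for $x=o(T^{1/6})$. There is no parameter value at which this zone can be enlarged. The moderate deviation principle on all intermediate scales also follows. Second, Theorem \ref{Thm_LDP} gives a large deviation principle (LDP) for $\hpsi$ on all of $\RR^4$, and so identifies the exponential rate of consistency. The rate function is expressed through the principal eigenvalue of an elliptic operator on a half-plane. On the hyperplane where the last coordinate equals $\theta$, this eigenvalue is elementary.

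Later work on \eqref{model} has enlarged the model. Ben Alaya, Dahbi and Fathallah \cite{BDF} treated the MLE for a multidimensional $X$, and Bolyog and Pap \cite{BP} treated conditional least squares estimators for general two factor diffusions. Their conclusions are consistency and weak convergence. Deviation probabilities are understood in simpler models. For the Ornstein--Uhlenbeck process see Florens-Landais and Pham \cite{FP} and Bercu and Richou \cite{BR}. For the CIR process, Zani \cite{Zani} obtained large deviations with one unknown parameter, and Gao and Jiang \cite{GJ} obtained moderate deviations. The closest results are due to du Roy de Chaumaray: the LDP for the joint MLE of $(a,b)$ \cite{RC1}, and moderate deviations for the MLE in the Heston model \cite{RC2}. The role played below by the terminal values $Y_T/T$ and $(\log Y_T)/T$ was identified in \cite{RC1}. To our knowledge, no large or moderate deviation result was available for the MLE of $(m,\theta)$ in \eqref{model}.

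In \cite{RC1,RC2} the observed information depends only on $Y$, and an explicit Laplace transform is available. In \eqref{model} it contains $\int_0^TX_s^2/Y_s\,\dd s$, and the limiting cumulant generating function of the score is infinite at points arbitrarily close to the origin (Remark \ref{Rem_heavy}). So one cannot apply the G\"artner--Ellis theorem to the sufficient statistics and then contract. Instead, we change the parameter within the model, following Cram\'er \cite{Cra} and Bahadur \cite{Bah}, in such a way that the information enters exponents only with a negative sign. For the lower bound in the LDP we kill the process outside bounded domains. This use of principal eigenvalues goes back to Donsker and Varadhan \cite{DV}; see \cite{EP} for a recent application to entropy production. We combine it with an explicit construction of the last part of the path.

The paper is organized as follows. Section \ref{sec_pre} collects known facts, and Section \ref{sec_info} contains estimates for the observed information. The Cram\'er-type expansion is proved in Section \ref{sec_cramer}. The rate function is introduced in Section \ref{sec_rate}, and the LDP is proved in Section \ref{sec_ldp}. Section \ref{sec_lse} treats the least squares estimator (LSE). The analytic results that we quote are stated in the Appendix. The boundary case $a=1/2$ is not considered.

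\section{Preliminaries}\label{sec_pre}

Put $\HH:=(0,\infty)\times\RR$, $Z:=(Y,X)$, $\alpha:=a-\frac12$ and $\varphi(x):=(1,-x)^\top$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\cA$ for the generator of \eqref{model}. The initial value is a fixed point $z_0=(y_0,x_0)\in\HH$, unless a subscript $z=(y,x)$ or $\nu$ indicates another initial value or initial law. The law of $Z$ is denoted by $\PP_\psi$, or simply by $\PP$. Densities refer to the observation interval. The positive constants $C,c$ may change from line to line and never depend on $T$.

The observed information and the score are
\begin{gather*}
J_T=\diag(J^{(1)}_T,J^{(2)}_T):=\diag\left(\int_0^T\frac{\varphi(Y_s)\varphi(Y_s)^\top}{Y_s}\,\dd s,\ \int_0^T\frac{\varphi(X_s)\varphi(X_s)^\top}{Y_s}\,\dd s\right),\\
M_T(\psi):=\left(\int_0^T\frac{\varphi(Y_s)}{Y_s}\big(\dd Y_s-(a-bY_s)\,\dd s\big),\ \int_0^T\frac{\varphi(X_s)}{Y_s}\big(\dd X_s-(m-\theta X_s)\,\dd s\big)\right).
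\end{gather*}
Under $\PP_\psi$, the process $M(\psi)$ is a continuous local martingale with quadratic variation $J$. The next statement summarizes \cite[Proposition 2.1, Theorem 2.5, Lemmas 3.1 and 3.4, and the proof of Theorem 5.2]{BDLP}.

\begin{Pro}\label{Pro_known}
{\rm(i)} For $a\ge\frac12$ and $b,m,\theta\in\RR$, the solution of \eqref{model} stays in $\HH$ and $J_T$ is a.s.\ positive definite. All these laws are equivalent on $[0,T]$, and
\begin{equation}\label{LR}
\log\frac{\dd\PP_{\psi+h}}{\dd\PP_\psi}=h^\top M_T(\psi)-\frac12h^\top J_Th.
\end{equation}
The MLE is obtained by maximizing this quadratic function over $\RR^4$, so that $M_T(\psi')=J_T(\hpsi-\psi')$ for all $\psi'\in\RR^4$.

{\rm(ii)} For $\psi\in\Theta$ there is a unique stationary law, and time averages of functions integrable under it converge a.s.\ to their means. If $(Y_\infty,X_\infty)$ has this law, then $Y_\infty$ is Gamma distributed with shape $2a$ and rate $2b$. Moreover, $J_T/T$ converges a.s.\ to the stationary mean $\cJ(\psi)$ of its integrand, which is positive definite.
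\end{Pro}

It\^o's formula for $\log Y$ turns \eqref{LR} into
\begin{equation}\label{LR0}
\log\frac{\dd\PP_\psi}{\dd\PP_{(1/2,0,m,\theta)}}
=\alpha\log\frac{Y_T}{Y_0}-b(Y_T-Y_0)+abT-\frac{\alpha^2}2\int_0^T\frac{\dd s}{Y_s}-\frac{b^2}2\int_0^TY_s\,\dd s .
\end{equation}
For $b>0$ and $Y_0=y$, the noncentral chi-square law of $Y_t$ can be written as
\begin{equation}\label{PG}
Y_t\mid N\sim\mathrm{Gamma}(2a+N,\,k_t),\qquad N\sim\mathrm{Poisson}(k_t\ee^{-bt}y),\qquad k_t:=\frac{2b}{1-\ee^{-bt}},
\end{equation}
where $k_t$ is the rate. Finally, every continuous local martingale $N$ starting from $0$ satisfies
\begin{equation}\label{expineq}
\PP\big(|N_t|>K+\eta\langle N\rangle_t\text{ for some }t\ge0\big)\le2\ee^{-2\eta K},\qquad K,\eta>0 .
\end{equation}

\section{Asymptotic behaviour of observed information}\label{sec_info}

\begin{Lem}\label{Lem_Fisher}
For $\psi\in\Theta$, put $\bar x:=m/\theta$ and $\gamma:=\frac1{2\alpha}\big(\frac a\theta-\frac1{2\theta+b}\big)$. Then
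\[
\cJ(\psi)=\diag\left(\begin{bmatrix}b/\alpha&-1\\-1&a/b\end{bmatrix},\
\begin{bmatrix}b/\alpha&-\bar xb/\alpha\\-\bar xb/\alpha&\bar x^2b/\alpha+\gamma\end{bmatrix}\right).
\]
In particular, $\cJ$ is smooth on $\Theta$.
\end{Lem}

\begin{proof}
We have $\EE Y_\infty=a/b$ and $\EE(1/Y_\infty)=b/\alpha$. In the two-sided stationary version, $X_0-\bar x=\int_{-\infty}^0\ee^{\theta s}\sqrt{Y_s}\,\dd B_s$ with $B$ independent of $Y$. Hence $\EE((X_0-\bar x)/Y_0)=0$. Since the one-dimensional diffusion $Y$ is reversible,
\[
\EE\frac{(X_0-\bar x)^2}{Y_0}=\int_0^\infty\ee^{-2\theta s}\,\EE\frac{Y_s}{Y_0}\,\dd s
=\int_0^\infty\ee^{-2\theta s}\Big(\ee^{-bs}+\frac a\alpha(1-\ee^{-bs})\Big)\dd s=\gamma .\qedhere
\]
\end{proof}

In the next two lemmas, the constants are uniform over $\psi$ in a compact subset of $\Theta$.

\begin{Lem}\label{Lem_mom}
Let $\varrho(z):=1+y+|x|+|\log y|$, and let $p\ge2$ be even. For all $z\in\HH$ and $T\ge1$,
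\begin{gather*}
\EE_z\varrho(Z_T)^p\le C(1+\ee^{-cT}\varrho(z)^p),\qquad |\EE_zJ_T-T\cJ(\psi)|\le C\varrho(z)^3,\\
\EE_z|J_T-T\cJ(\psi)|^p+\EE_z|M_T(\psi)|^p\le CT^{p/2}\varrho(z)^{3p}.
\end{gather*}
\end{Lem}

\begin{proof}
We have $\cA(y^p+x^p)\le C-c(y^p+x^p)$, and \eqref{PG} gives $\EE_zY_t^{-\alpha}\le C$ for $t\ge1$. This proves the first inequality. By \eqref{LR0},
\[
R_t:=\frac{\alpha^2}2\int_0^t\frac{\dd s}{Y_s}+\alpha\log\frac y{Y_t}-\alpha bt
\]
is the logarithm of $\dd\PP_{(1/2,b,m,\theta)}/\dd\PP_\psi$, so $\EE_z\ee^{R_t}=1$. For $t\le1$ this bounds all moments of $(\log(y/Y_t))^+$. Hence $\sup_{t\ge0}\EE_z\varrho(Z_t)^p\le C\varrho(z)^p$. It also gives $\EE_z(\int_0^1\dd s/Y_s)^p\le C\varrho(z)^p$. The coefficients of \eqref{model} grow at most linearly, so $\EE_z\sup_{s\le1}(Y_s+|X_s|)^p\le C\varrho(z)^p$. These bounds hold for every even $p$. Summing over unit intervals and using the Markov property, we get
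\begin{equation}\label{bracket}
\EE_z\left(\int_0^T\frac{(1+Y_s+|X_s|)^4}{Y_s}\,\dd s\right)^p\le CT^p\varrho(z)^{5p}.
\end{equation}

Next we solve some Poisson equations. For $\beta\in\{\theta,2\theta\}$ define
\[
j(t):=\int_t^\infty\Big(\frac{2b+t}{2b+s}\Big)^{2a}\Big(\frac{t(2b+s)}{s(2b+t)}\Big)^{\beta/b}\dd s,
\qquad g_\beta(y):=\int_0^\infty\frac{\ee^{-ty}j(t)}{bt+t^2/2}\,\dd t .
\]
The second factor in the first integral is at most $1$, so $j(t)\le(2b+t)/(2\alpha)$. Splitting that integral at $\sqrt t$ shows that $j(t)\le Ct^c$ for $t\le1$. Therefore
\[
0\le g_\beta(y)\le C(1+\log^+(1/y)),\qquad |g_\beta'(y)|\le1/(\alpha y).
\]
Since $j'=-1+(at+\beta)j/(bt+t^2/2)$, integration by parts gives $(\cA-\beta)g_\beta=-1/y$. Let $\bar g:=\EE(Y_\infty g_{2\theta}(Y_\infty))$, and define $k$ by $k(1)=0$ and
\[
k'(y)=2y^{-2a}\ee^{2by}\int_y^\infty(tg_{2\theta}(t)-\bar g)\,t^{2a-1}\ee^{-2bt}\,\dd t .
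\]
Then $\cA k=\bar g-yg_{2\theta}$. The function $k'$ is bounded, because $tg_{2\theta}(t)\le C(1+t)$ and the integral over $(0,\infty)$ vanishes.

Put $\tilde x:=x-\bar x$. The function $\cA U+f$ is constant for each of the pairs
\[
(f,U)=\Big(y,\frac yb\Big),\quad\Big(\frac1y,-\frac{\log y}\alpha\Big),\quad\Big(\frac{\tilde x}y,\ \tilde xg_\theta(y)\Big),\quad\Big(\frac{\tilde x^2}y,\ \tilde x^2g_{2\theta}(y)+k(y)\Big).
\]
In each case $|U|\le C\varrho^3$ and $y|\nabla U|^2\le C(1+y+|x|)^4/y$. The entries of the integrand of $J$ are linear combinations of $1$ and these functions $f$. By It\^o's formula, each entry of $J_T$ is therefore a constant times $T$ plus $U(z)-U(Z_T)+N_T$. Here $U$ satisfies the same bounds, and $N$ is a martingale whose quadratic variation is controlled by \eqref{bracket}. Proposition \ref{Pro_known}(ii) identifies the constant as the corresponding entry of $\cJ(\psi)$. Taking expectations and applying the Burkholder--Davis--Gundy inequality to $N$ and $M(\psi)$ completes the proof.
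\end{proof}

\begin{Lem}\label{Lem_Laplace}
For all $T>0$ and all $h\in\RR^4$ with $|h|\le c$,
\[
\EE_\psi\exp(-h^\top J_Th)\le C\exp\big(-Th^\top\cJ(\psi)h+CT|h|^4\big).
\]
\end{Lem}

\begin{proof}
Let $t:=|h|^2>0$, $n:=1/t$, $V:=\varrho^6$ and $R_s:=h^\top(J_s-s\cJ(\psi))h$. Since $J_s$ is positive semidefinite, $R_s\ge-C_0$ for $s\le n$. Hence $\ee^{-R_n}\le1-R_n+CR_n^2$. For small $t$, Lemma \ref{Lem_mom} gives
\[
\EE_z\ee^{-R_n}\le1+C_1tV(z),\qquad \EE_z\big(\ee^{-R_n}V(Z_n)\big)\le C_2+\tfrac12V(z).
\]
Thus $W:=1+2C_1tV$ satisfies $\EE_z(\ee^{-R_n}W(Z_n))\le(1+2C_1C_2t)W(z)$. Iterate this inequality $\lfloor T/n\rfloor\le Tt$ times and use $W\ge1$. The remaining time interval contributes a factor of at most $\ee^{C_0}$.
\end{proof}

\begin{Lem}\label{Lem_good}
Let $\psi\in\Theta$ and $K>0$. There are a constant $C$ and events $\Omega_T$, determined by $(Z_t)_{t\le T}$, such that for large $T$ we have $\PP(\Omega_T^c)\le\ee^{-KT}$ and, on $\Omega_T$,
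\[
\int_0^T\Big(Y_s+\frac1{Y_s}\Big)\dd s\le CT,\qquad |J_T|\le CT^3,\qquad |J_T^{-1}|\le\frac CT,\qquad|\hpsi|\le C.
\]
\end{Lem}

\begin{proof}
The estimates below hold outside a bounded number of events, each of probability at most $C\ee^{-(K+1)T}$. The reciprocal of the density in \eqref{LR0} has mean $1$, and $\inf_yy^{-\alpha}\ee^{by}>0$. So the first estimate follows from Markov's inequality.

For $w\in\RR$ and $\rho\in(0,1]$, let $f(x):=\sqrt{\rho^2+(x-w)^2}$. Then
\begin{equation}\label{Ito}
f(X_t)-f(X_0)=\int_0^tf'(X_s)(m-\theta X_s)\,\dd s+\frac12\int_0^tf''(X_s)Y_s\,\dd s+N_t,
\end{equation}
with $\langle N\rangle_T\le\int_0^TY_s\,\dd s$. By \eqref{expineq}, $\sup_{t\le T}|N_t|\le CT$, where $C$ does not depend on $(w,\rho)$. For $(w,\rho)=(0,1)$ we have $xf'(x)\ge|x|-1$ and $f''\le1$. Hence
\[
\sup_{t\le T}|X_t|+\int_0^T|X_s|\,\dd s\le CT,
\]
and $|J_T|\le CT^3$ follows. For general $(w,\rho)$, formula \eqref{Ito} now gives $\int_0^Tf''(X_s)Y_s\,\dd s\le CT$. Since $f''\ge1/(12\rho)$ on $[w-2\rho,w+2\rho]$, the Cauchy--Schwarz inequality yields
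\begin{equation}\label{occ}
\mathrm{Leb}\{s\le T:|X_s-w|\le2\rho\}\le(C\rho T)^{1/2}\Big(\int_0^T\frac{\dd s}{Y_s}\Big)^{1/2}\le C\sqrt\rho\,T .
\end{equation}
Fix $R$ such that $Y_s+|X_s|>R$ on a set of times of measure at most $T/4$. Fix $\rho$ with $C\sqrt\rho\le1/4$, and apply \eqref{occ} on a finite $\rho$-net of $[-R-1,R+1]$. For every $w\in\RR$ we obtain a set of times of measure at least $T/2$ on which $Y_s\le R$ and $|X_s-w|\ge\max(\rho,|w|-R)$. Thus
\[
(w,1)J_T^{(2)}(w,1)^\top=\int_0^T\frac{(X_s-w)^2}{Y_s}\,\dd s\ge cT(1+w^2),\qquad w\in\RR .
\]
The same argument applies with $(Y,a,b)$ in place of $(X,m,\theta)$. Hence $|J_T^{-1}|\le C/T$.

The last estimate uses the method of mixtures (see \cite{PKL}). Put $M:=M_T(\psi)$. Integrating $\EE\exp(h^\top M-\frac12h^\top J_Th)\le1$ with respect to the standard normal law of $h$ gives
\[
\EE\Big(\det(\mathrm{Id}+J_T)^{-1/2}\exp\big(\tfrac12M^\top(\mathrm{Id}+J_T)^{-1}M\big)\Big)\le1 .
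\]
By Markov's inequality and the bounds on $J_T$, we get $cT|\hpsi-\psi|^2\le M^\top J_T^{-1}M\le CT$.
\end{proof}

\section{Cram\'er-type expansion for maximum likelihood estimator}\label{sec_cramer}

\begin{Thm}\label{Thm_Cramer}
Let $\psi\in\Theta$. For $e\in\RR^4$ with $e^\top\cJ(\psi)^{-1}e=1$, put
\[
h:=\cJ(\psi)^{-1}e,\qquad\kappa(e):=-\frac12\,\frac{\dd}{\dd\eps}\Big|_{\eps=0}h^\top\cJ(\psi+\eps h)h .
\]
There is a $c_0>0$ with the following property. For every $\eta>0$ there are $C$ and $T_0$ such that, for all such $e$, all $T\ge T_0$ and all $0\le x\le c_0\sqrt T$,
\[
\left|\log\frac{\PP(\sqrt T\,e^\top(\hpsi-\psi)>x)}{1-\Phi(x)}-\kappa(e)\frac{x^3}{\sqrt T}\right|
\le C\left(\frac{x^4}T+\frac{1+x}{T^{1/4-\eta}}\right).
\]
\end{Thm}

\begin{proof}
It suffices to take $\eta<1/12$ and to prove the bound $Cr$, where $r:=x^4/T+(1+x)T^{2\eta-1/4}$. Put
\[
\eps:=\frac x{\sqrt T},\quad\psi':=\psi+\eps h,\quad\beta:=T^{\eta-1/4},\quad\cK(d):=\frac12d^\top\cJ(\psi+d)d,\quad\omega(x):=\ee^{x^2/2}(1-\Phi(x)).
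\]
Since $e^\top h=1$, the event in question is $A:=\{W>0\}$, where $W:=\sqrt T\,e^\top(\hpsi-\psi')$. By Lemma \ref{Lem_Fisher}, $T\cK(\eps h)=x^2/2-\kappa(e)x^3/\sqrt T+O(x^4/T)$. So we have to show that
\begin{equation}\label{goal}
\PP(A)=\omega(x)\exp\{-T\cK(\eps h)+O(r)\}.
\end{equation}
Let
\[
G:=\big\{|J_T-T\cJ(\psi')|\le T^{1/2+\eta},\ |M_T(\psi')|\le T^{1/2+\eta}\big\}.
\]
We have $M_T(\psi')=M_T(\psi'')+J_T(\psi''-\psi')$, and $\cJ$ is locally Lipschitz. Hence Lemma \ref{Lem_mom} gives, for every $n$,
\begin{equation}\label{Gc}
\PP_{\psi''}(G^c)\le C_nT^{-n}\qquad\text{whenever }|\psi''-\psi'|\le T^{(\eta-1)/2}.
\end{equation}

\emph{Step 1: the event $A\cap G$.} Let $N_t:=e^\top\cJ(\psi')^{-1}M_t(\psi')/\sqrt T$ and $s^2:=e^\top\cJ(\psi')^{-1}e=1+O(\eps)$. Recall that $W=\sqrt T\,e^\top J_T^{-1}M_T(\psi')$. On $G$ we therefore have
\begin{equation}\label{onG}
W=N_T+O(\beta^2),\qquad\langle N\rangle_T=s^2+O(T^{\eta-1/2}),\qquad\frac{h^\top M_T(\psi')}{\sqrt T}=N_T+O(\eps T^\eta).
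\end{equation}
Under $\PP_{\psi'}$, the process $N$ is a time-changed Wiener process. The oscillation of a Wiener process over a given interval of length $CT^{\eta-1/2}$ exceeds $\beta$ with probability at most $C\exp(-cT^\eta)$. Together with \eqref{Gc} and \eqref{onG}, this yields
\begin{equation}\label{BE}
\sup_{w\in\RR}\big|\PP_{\psi'}(\{W\le w\}\cap G)-\Phi(w/s)\big|\le C\beta .
\end{equation}
Put $H:=\EE_{\psi'}(\ee^{-xW};A\cap G)$. By \eqref{BE} and integration by parts, $H=\omega(sx)+O(\beta)$. The function $\omega(x)$ decreases, $x\omega(x)$ increases, and $\omega(x)\asymp1/(1+x)$. Hence $\omega(sx)=\omega(x)(1+O(\eps))$, and $H=\omega(x)(1+O((1+x)\beta))$.

This gives no lower bound when $(1+x)\beta\ge c$. In that case, \eqref{BE} gives $\PP_{\psi'}(\{0<W\le C'\beta\}\cap G)\ge\beta$ for a large $C'$, so $H\ge\beta\ee^{-C'x\beta}\ge c\,\omega(x)\ee^{-C'x\beta}$. In all cases, $H=\omega(x)\exp\{O((1+x)\beta)\}$.

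By \eqref{LR} and \eqref{onG}, on $G$,
\[
\log\frac{\dd\PP_\psi}{\dd\PP_{\psi'}}=-\eps h^\top M_T(\psi')-\frac{\eps^2}2h^\top J_Th=-xW-T\cK(\eps h)+O(x\beta^2+x^2T^{\eta-1/2}).
\]
Distinguishing whether or not $x\ge T^{1/4+\eta/2}$, we see that $x^2T^{\eta-1/2}\le r$. Therefore \eqref{goal} holds with $A\cap G$ in place of $A$.

\emph{Step 2: the event $A\setminus G$.} Fix $R\ge|h|$ such that $d^\top\cJ(\psi)d\ge4$ for $|d|=R$, and let
\[
\cS:=\{d:e^\top d=\eps,\ |d|\le R\eps\}\cup\{d:|d|=R\eps\}.
\]
If $c_0$ is small, then
\begin{equation}\label{Kmin}
\cK(d)\ge\cK(\eps h)+c|d-\eps h|^2-C\eps^4,\qquad d\in\cS .
\end{equation}
Indeed, on the sphere we have $\cK(d)\ge3\eps^2/2$, whereas $\cK(\eps h)\le\eps^2$. On the hyperplane we have $d^\top\cJ(\psi)d=\eps^2+(d-\eps h)^\top\cJ(\psi)(d-\eps h)$, and the gradient of $\cK(d)-\frac12d^\top\cJ(\psi)d$ is $O(\eps^2)$ for $|d|\le R\eps$.

On $A$, the segment from $0$ to $\hpsi-\psi$ meets $\cS$. At a meeting point $d$,
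\[
d^\top M_T(\psi+d)=d^\top J_T(\hpsi-\psi-d)\ge0 .
\]
Take $\Omega_T$ from Lemma \ref{Lem_good} with $K=1$. On $\Omega_T$, the left side is $CT^3$-Lipschitz in $d$ for $|d|\le R\eps$. Hence, on $A\cap\Omega_T$, it is at least $-C$ at some point of a deterministic $T^{-3}$-net of $\cS$ with at most $CT^{12}$ points. For a point $d$ of the net, \eqref{LR}, the Cauchy--Schwarz inequality and Lemma \ref{Lem_Laplace} give
\begin{align*}
\PP\big(\{d^\top M_T(\psi+d)\ge-C\}\setminus G\big)&\le C\,\EE_{\psi+d}\big(\ee^{-d^\top J_Td/2};G^c\big)\\
&\le C\ee^{-T\cK(d)+CT\eps^4}\,\PP_{\psi+d}(G^c)^{1/2}\le CT^{-14}\ee^{-T\cK(\eps h)+CT\eps^4}.
\end{align*}
The last inequality follows from \eqref{Kmin} if $|d-\eps h|>T^{(\eta-1)/2}$, and from \eqref{Kmin} and \eqref{Gc} otherwise. We sum over the net and add $\PP(\Omega_T^c)\le\ee^{-T}$. Since $\cK(\eps h)\le1/2$, we obtain
\[
\PP(A\setminus G)\le CT^{-1}\omega(x)\exp\{-T\cK(\eps h)+Cx^4/T\}.
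\]
As $T^{-1}\le r$, this and Step 1 prove \eqref{goal}.
\end{proof}

Applying Theorem \ref{Thm_Cramer} to $\pm e$ with fixed $x$ gives \eqref{clt}. The case of a random initial value, which is allowed in \cite{BDLP}, then follows by conditioning. Larger values of $x$ give the next result.

\begin{Cor}\label{Cor}
Let $\psi\in\Theta$.

{\rm(i)} The ratio in Theorem \ref{Thm_Cramer} tends to $1$ uniformly for $0\le x\le o(T^{1/6})$. This zone is maximal: for the MLE $\widehat\theta_T$ of $\theta$ and every $t>0$,
\[
\lim_{T\to\infty}\frac{\PP(\sqrt{\gamma T}(\widehat\theta_T-\theta)>tT^{1/6})}{1-\Phi(tT^{1/6})}
=\exp\left\{\frac{t^3}{4\alpha\gamma^{3/2}}\Big(\frac a{\theta^2}-\frac2{(2\theta+b)^2}\Big)\right\}>1 .
\]

{\rm(ii)} If $x_T\to\infty$ and $x_T/\sqrt T\to0$, then $\zeta_T:=\sqrt T\,\cJ(\psi)^{1/2}(\hpsi-\psi)/x_T$ satisfies the LDP in $\RR^4$ with speed $x_T^2$ and rate function $|\zeta|^2/2$.
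\end{Cor}

\begin{proof}
(i) The first claim is immediate. For $e=(0,0,0,\sqrt\gamma)^\top$ we have $h=\gamma^{-1/2}(0,0,\bar x,1)^\top$. The ratio $m/\theta$ is constant along $\psi+\eps h$, so Lemma \ref{Lem_Fisher} gives $\kappa(e)=-\frac12\gamma^{-3/2}\partial\gamma/\partial\theta$. This is positive because $a>1/2$.

(ii) By the theorem, $x_T^{-2}\log\PP(n^\top\zeta_T>t)\to-t^2/2$ for unit vectors $n$ and $t\ge0$. This gives exponential tightness and the upper bound near each point, hence the upper bound for closed sets. Let $O$ be an open ball centred at $\zeta\ne0$, and let $n:=\zeta/|\zeta|$. The infimum of the rate function over $\{\zeta':n^\top\zeta'\ge|\zeta|\}\setminus O$ exceeds $|\zeta|^2/2$. So the lower bound for $O$ follows from that for the half-space. The lower bound at $0$ follows from the upper bound.
\end{proof}

\section{Rate function and auxiliary estimates}\label{sec_rate}

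From now on $\psi\in\Theta$ is fixed. For $\lambda\in\RR^2$ we write $\lambda(x):=\lambda_1-\lambda_2x$. Let $\QQ_\lambda$ be the law of $Z$ with parameter $(\frac12,0,m+\lambda_1,\theta+\lambda_2)$. Its generator is
\[
\cA_\lambda=\frac y2(\partial_y^2+\partial_x^2)+\frac12\partial_y+(m-\theta x+\lambda(x))\partial_x .
\]
For $\delta\in\RR^2$ and $\xi=(r,s,\lambda)\in\RR^4$, put
\[
w(x):=\lambda(x)\delta(x)-\frac12\lambda(x)^2,\qquad w_*:=\min\big(0,\inf_xw(x)\big),\qquad V_\xi(y,x):=\frac{r+w(x)}y+sy .
\]
Let $\cE_\delta(\xi)\in[-\infty,\infty)$ be the principal eigenvalue of $-\cA_\lambda+V_\xi$ on $\HH$. It is the decreasing limit of the Dirichlet eigenvalues $\cE^n_\delta(\xi)$ of bounded smooth domains $D_n\uparrow\HH$ containing $z_0$; see Lemma \ref{Lem_A1}. Finally, let
\[
\cD_\delta:=\{\xi:\ s>0,\ r+w_*>0,\ \lambda_2=t\delta_2\text{ for some }t\in(0,2)\}.
\]
This set is convex, because $w(x)$ is concave in $\lambda$. On $\cD_\delta$ we have $V_\xi\ge0$, and hence $\cE_\delta\ge0$.

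\begin{Def}\label{Def_I}
For $\psi'=(a',b',m',\theta')\in\RR^4$, let $\delta:=(m'-m,\theta'-\theta)$. Let $\cC(a',b')$ be the set of all $\Xi=(\ell,\sigma,u,v)\in[0,\infty)^4$ such that
\[
\ell\sigma>1,\qquad u=a'-b'\sigma,\qquad v=b'-(a'-\tfrac12)\ell,\qquad uv=0 .
\]
With $\inf\emptyset:=\infty$, we put $I(\psi'):=\inf\{F_\delta(\Xi):\Xi\in\cC(a',b')\}$, where
\begin{align*}
F^0(\Xi)&:=\tfrac12\alpha^2\ell+\tfrac12b^2\sigma-ab+bu+\alpha v,\\
F_\delta(\Xi)&:=F^0(\Xi)+v+\sup_{\xi\in\cD_\delta}\Big\{\cE_\delta(\xi)-r\ell-s\sigma+u\sqrt{2s}+v\sqrt{2(r+w_*)}\Big\}.
\end{align*}
\end{Def}

The coordinates of $\Xi$ stand for the values of $\Xi_T=(\ell_T,\sigma_T,u_T,v_T)$, where
\[
\ell_T:=\frac1T\int_0^T\frac{\dd t}{Y_t},\qquad\sigma_T:=\frac1T\int_0^TY_t\,\dd t,\qquad u_T:=\frac{Y_T-y_0}T,\qquad v_T:=-\frac1T\log\frac{Y_T}{y_0}.
\]

\begin{Lem}\label{Lem_dom}
If $s<0$, or if $r+w(x_1)<0$ for some $x_1\in\RR$, then $\cE_\delta(\xi)=-\infty$.
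\end{Lem}

\begin{proof}
Let $s<0$. Rescale the disc of radius $\sqrt R$ about $(R,0)$ to the unit disc. Then $\cA_\lambda-(r+w)/y$ becomes uniformly elliptic with bounded coefficients, uniformly for $R\ge4$. By Lemma \ref{Lem_A1}, $\cE_\delta(\xi)\le C+sR/2$. Let $R\to\infty$.

Now let $r+w\le-k<0$ on $[x_1-\rho,x_1+\rho]$, and suppose that $\cE:=\cE_\delta(\xi)$ is finite. Take $g>0$ with $(\cA_\lambda-V_\xi+\cE)g=0$. For $y\le1$ and $|x-x_1|\le\rho$, rescale the square of side $y$ centred at $(y,x)$ to the unit square, and multiply the equation by $y$. The resulting equation is uniformly elliptic with bounded coefficients. Harnack's inequality along a chain of $O(1+|\log y|)$ such squares gives, for some $N$,
\begin{equation}\label{Harnack}
cy^N\le g(y,x)\le Cy^{-N},\qquad y\le1,\quad|x-x_1|\le\rho .
\end{equation}

Start $Z$ from $(\eps,x_1)$ under $\QQ_\lambda$. Then $\log(Y_t/\eps)=\beta(\int_0^t\dd t'/Y_{t'})$ for a Wiener process $\beta$, and the clock tends to infinity. Let $S$ be the time at which the clock reaches $n:=\eps^{-1/2}$. For a large fixed $K$, the event $\{\sup_{[0,n]}|\beta|\le K\}$ has probability at least $c\,\ee^{-kn/2}$. On this event, $Y\asymp\eps$ on $[0,S]$ and $S\le n\eps\ee^K\to0$. Since $B$ is independent of $Y$, for small $\eps$ we also have $\sup_{t\le S}|X_t-x_1|\le\rho$ with conditional probability at least $1/2$. In that case $\int_0^S(\cE-V_\xi(Z_t))\,\dd t\ge kn-C$. Optional stopping of the positive local martingale $g(Z_t)\exp\int_0^t(\cE-V_\xi(Z_{t'}))\,\dd t'$ now gives $g(\eps,x_1)\ge c\,\eps^N\ee^{kn/2}$. This contradicts \eqref{Harnack} as $\eps\to0$.
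\end{proof}

\begin{Lem}\label{Lem_expl}
Let $\delta_2=\lambda_2=0$, so that $w$ is constant. If $s>0$ and $r+w>0$, then $\cE_\delta(\xi)=\sqrt{2s}\,\big(\frac12+\sqrt{2(r+w)}\big)$. Consequently, for $\delta_2=0$,
\begin{equation}\label{Fexpl}
F_\delta(\Xi)=F^0(\Xi)+v+\sup_{p,q>0}\Big\{q\Big(\tfrac12+\sqrt{p^2+\delta_1^2}\Big)-\tfrac12p^2\ell-\tfrac12q^2\sigma+qu+pv\Big\}.
\end{equation}
\end{Lem}

\begin{proof}
Put $p_1:=\sqrt{2(r+w)}$, $q:=\sqrt{2s}$ and $E:=q(p_1+\frac12)$. The function $f:=y^{p_1}\ee^{-qy}$ solves $(\cA_\lambda-V_\xi+E)f=0$, so $\cE:=\cE_\delta(\xi)\ge E$. Take $g>0$ with $(\cA_\lambda-V_\xi+\cE)g=0$. Then $\ee^{(\cE-E)t}(g/f)(Z_t)$ is a positive local martingale for the parameter $(p_1+\frac12,q,m+\lambda_1,\theta)\in\Theta$, so its paths are a.s.\ bounded. By ergodicity, $Z$ visits a fixed compact set at arbitrarily large times. Hence $\cE\le E$.

The expression in the supremum defining $F_\delta$ increases with $w$. The maximum of $w$ is $\delta_1^2/2$, attained at $\lambda_1=\delta_1$, where $w_*=0$. This gives \eqref{Fexpl}.
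\end{proof}

The next lemma will give the upper bound.

\begin{Lem}\label{Lem_FK}
Let $p,q>0$, $0\le p'<p+1$ and $0\le q'<q$. Let $V\ge p^2/(2y)+q^2y/2$ be continuous. Suppose that $f\in C^2(\HH)$, $\inf f>0$ and $(\cA_\lambda-V+E)f\le0$ for some $E\in\RR$. Then
\[
\EE_{\QQ_\lambda}\Big(\ee^{-\int_0^TV(Z_t)\dd t}\,Y_T^{-p'}\ee^{q'Y_T}\Big)\le C\ee^{-ET}\frac{f(z_0)}{\inf f},\qquad T\ge t_0,
\]
where $C$ and $t_0$ depend only on $p,q,p',q',E$.
\end{Lem}

\begin{proof}
By \eqref{LR0}, the same expectation with horizon $t$ and initial value $(y,x)$ is at most
\[
y^p\ee^{-qy}\,\EE'\big(Y_t^{-p-p'}\ee^{(q+q')Y_t}\big),
\]
where $\EE'$ refers to the CIR process with parameters $(p+\frac12,q)$ started from $y$. We apply \eqref{PG}. Since $p+p'<2p+1$ and $q+q'<2q\le k_t$, the conditional expectation given $N$ is at most $C(2q/(q-q'))^N$ for $t\ge1$. Thus the last expectation is at most $C\exp(C\ee^{-qt}y)$. For a large $t=t_0$, the displayed expression is therefore bounded in $y$.

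Now use the Markov property at time $T-t_0$ and the supermartingale $f(Z_t)\exp\int_0^t(E-V(Z_{t'}))\,\dd t'$.
\end{proof}

The last two lemmas will give the lower bound. They concern the $\RR^4$-valued additive functional
\[
A_t:=\left(\int_0^t\frac{\dd t'}{Y_{t'}},\ \int_0^tY_{t'}\,\dd t',\ G_t\right),\qquad
G_t:=\int_0^t\varphi(X_{t'})\left(\frac{\dd B_{t'}}{\sqrt{Y_{t'}}}-\frac{\delta(X_{t'})}{Y_{t'}}\,\dd t'\right).
\]
For $\psi'$ and $\delta$ as in Definition \ref{Def_I}, It\^o's formula gives
\begin{equation}\label{score}
\tfrac1TM_T(\psi')=\big(b'-(a'-\tfrac12)\ell_T-v_T,\ \ a'-b'\sigma_T-u_T,\ \ G_T/T\big).
\end{equation}

\begin{Lem}\label{Lem_bulk}
The functions $\cE^n_\delta$ and $\cE_\delta$ are concave. For $\zeta=(\ell,\sigma,g)\in\RR^4$, let
\[
R(\zeta):=\tfrac12\alpha^2\ell+\tfrac12b^2\sigma-ab+\sup_{\xi\in\RR^4}\{\cE_\delta(\xi)-r\ell-s\sigma+\lambda^\top g\}.
\]
Let $\tau_n$ be the exit time from $D_n$. For every $\rho>0$ there is an $n$ such that
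\[
\liminf_{T\to\infty}\tfrac1T\log\PP(|A_T/T-\zeta|<\rho,\ \tau_n>T)\ge-R(\zeta)-\rho .
\]
If $\delta_2\ne0$, the supremum may be restricted to $\cD_\delta$.
\end{Lem}

\begin{proof}
Let $\beta:=(\frac12\alpha^2-r,\frac12b^2-s,\lambda)$. On $\{\tau_n>T\}$, formulas \eqref{LR} and \eqref{LR0} give
\[
\ee^{\beta^\top A_T}\frac{\dd\PP}{\dd\QQ_\lambda}=\exp\Big\{abT-\int_0^TV_\xi(Z_t)\,\dd t+O(1)\Big\}.
\]
By Lemma \ref{Lem_A1},
\begin{equation}\label{cgf}
\Lambda_n(\beta):=\lim_{T\to\infty}\tfrac1T\log\EE(\ee^{\beta^\top A_T};\tau_n>T)=ab-\cE_\delta^n(\xi).
\end{equation}
This function is convex, finite and differentiable on $\RR^4$. We apply the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} to the laws conditioned on $\tau_n>T$. It shows that the lower limit in the statement is at least $-\Lambda_n^*(\zeta')$ whenever $|\zeta'-\zeta|<\rho$, where $^*$ denotes convex conjugation.

The functions $\Lambda_n^*$ are nonnegative and decrease in $n$. So $\inf_n\Lambda_n^*$ is a proper convex function with conjugate $\sup_n\Lambda_n$. Its lower semicontinuous hull is therefore $(\sup_n\Lambda_n)^*=R$. This proves the bound.

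Let $\delta_2\ne0$ and $\cE_\delta(\xi)>-\infty$. By Lemma \ref{Lem_dom}, $s\ge0$ and $r+w\ge0$ on $\RR$. In particular, $\lambda_2/\delta_2\in[0,2]$. Note that $w_*=\inf w$ whenever $\lambda_2\ne0$, since $w$ then has a zero. Hence the open segment joining $\xi$ to any point of $\cD_\delta$ lies in $\cD_\delta$. The last claim follows by concavity.
\end{proof}

\begin{Lem}\label{Lem_end}
Let $u,v,\zeta_1,\chi$ be of one of the following two forms:
\begin{itemize}
\item[\rm(i)] $u>0$, $v=0$, $\zeta_1=(0,\sigma_1,0)$ and $\chi=(u+b\sigma_1)^2/(2\sigma_1)$, where $\sigma_1>0$;
\item[\rm(ii)] $u=0$, $v>0$, $\zeta_1=\big(\ell_1,0,\ell_1(\mu-\delta(x_1))\varphi(x_1)\big)$ and $\chi=v+\frac12\ell_1\big((\alpha+v/\ell_1)^2+\mu^2\big)$, where $\ell_1>0$ and $x_1,\mu\in\RR$.
\end{itemize}
For every $\rho>0$ there are a uniform law $\nu$ on a closed disc in $\HH$ and deterministic times $t_T=O(\log T)$ such that
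\[
\liminf_{T\to\infty}\frac1T\log\PP_\nu\left(\Big|\frac{A_{t_T}}T-\zeta_1\Big|+\Big|\frac{Y_{t_T}}T-u\Big|+\Big|\frac{\log Y_{t_T}}T+v\Big|<\rho\right)\ge-\chi-\rho .
\]
\end{Lem}

\begin{proof}
In both parts, $\eta>0$ is taken small in terms of $\rho$.

(i) Take any disc, let $k:=u/\sigma_1$, and let $\PP'$ correspond to the parameter $(a,-k,m,\theta)$. Under $\PP'$, the $L^2$-bounded submartingale $\ee^{-kt}Y_t$ converges a.s.\ to some $W$ with positive mean. Choose $w_0>0$ in the support of $W$, and put $t_T:=k^{-1}\log(uT/w_0)$. The event $\Gamma:=\{|W/w_0-1|<\eta\}$ has positive probability. On $\Gamma$,
\[
\frac{Y_{t_T}}T\to\frac{uW}{w_0},\qquad\frac1T\int_0^{t_T}Y_t\,\dd t\to\frac{\sigma_1W}{w_0},\qquad\int_0^\infty\frac{\dd t}{Y_t}<\infty .
\]
Moreover, $\EE'(X_t^2\mid Y)\le C(1+\sup_{[0,t]}Y)$, which is $O(Y_t)$ on $\Gamma$. Hence $\EE'(|J^{(2)}_{t_T}|\mid Y)=O(\log T)$ a.s.\ on $\Gamma$. As $B$ is independent of $Y$, it follows that $G_{t_T}/T\to0$ in probability on $\Gamma$. Finally, by \eqref{LR0}, the density on $[0,t_T]$ satisfies
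\[
\frac1T\log\frac{\dd\PP_\nu}{\dd\PP'}\to-\frac W{w_0}\Big((b+k)u+\frac{b^2-k^2}2\sigma_1\Big)=-\frac W{w_0}\chi\qquad\text{on }\Gamma .
\]
This proves the claim in case (i).

(ii) Put $k:=v/\ell_1$, $H_t:=\int_0^t\dd t'/Y_{t'}$ and $S:=1\wedge\inf\{t:H_t=\ell_1T+1\}$. Since $H_S$ is bounded, we can define a probability $\PP'$ by
\[
\log\frac{\dd\PP'}{\dd\PP_\nu}=\int_0^S\frac{-(\alpha+k)\,\dd L_t+\mu\,\dd B_t}{\sqrt{Y_t}}-\frac{(\alpha+k)^2+\mu^2}2H_S .
\]
There are $\PP'$-Wiener processes $L'$ and $B'$ such that, for $t\le S$,
\[
\log Y_t=\log Y_0-kH_t-bt+N_t,\qquad\dd X_t=(m+\mu-\theta X_t)\,\dd t+\sqrt{Y_t}\,\dd B_t',
\]
where $N:=\int\dd L'/\sqrt Y$ and $\langle N\rangle=H$.

Let $\eta<k/2$. By \eqref{expineq}, there is a $K=K(\eta)$ such that $|N_t|\le K+\eta H_t$ on $[0,S]$ with $\PP'$-probability at least $3/4$. On this event $Y_t\le Y_0\ee^{K-kH_t/2}$, so $S=\int_0^SY_t\,\dd H_t\le2Y_0\ee^K/k$. We choose the disc so close to $(0,x_1)$ that this forces $S<1$, and that $\sup_{t\le S}|X_t-x_1|\le\eta$ holds as well with total probability at least $1/2$. The latter is possible, uniformly in $T$, because $S$ and $\int_0^SY_t\,\dd t$ are then as small as we wish.

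On the resulting event, the local martingale $\int\varphi(X)\,\dd B'/\sqrt Y$ has quadratic variation $O(T)$ at time $S$. Let $\Gamma$ be the part of the event on which its norm stays below $\eta T$ up to time $S$. By \eqref{expineq}, $\PP'(\Gamma)\ge1/3$ for large $T$. On $\Gamma$ we have $\log(\dd\PP'/\dd\PP_\nu)\le T(\chi-v+C\eta)$, with $C$ independent of $\eta$. Hence
\[
\PP_\nu(\Gamma)\ge\tfrac13\ee^{-T(\chi-v+C\eta)}.
\]
On $\Gamma$, at every time $t$ with $H_t\in[\ell_1T,\ell_1T+1]$, we have $|A_t-T\zeta_1|+Y_t+|\log Y_t+vT|\le C\eta T$. Since $\dd t=Y_t\,\dd H_t$, these times fill a subinterval of $[0,1]$ of length at least $\ee^{-T(v+C\eta)}$. By Fubini's theorem, some deterministic $t_T\in[0,1]$ has the required property.
\end{proof}

\begin{Rem}\label{Rem_heavy}
For $\delta=0$, the vector $G_T$ consists of the last two coordinates of $M_T(\psi)$. If $\lambda_2\neq0$, then $w(x)=-\lambda(x)^2/2$ is unbounded below. By Lemma \ref{Lem_dom} and \eqref{cgf}, $T^{-1}\log\EE\exp(\lambda^\top G_T)\to\infty$, however small $\lambda$ is. This is the obstruction mentioned in the Introduction.
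\end{Rem}

\section{Large deviations of maximum likelihood estimator}\label{sec_ldp}

\begin{Thm}\label{Thm_LDP}
If $a>1/2$, $b>0$, $m\in\RR$ and $\theta>0$, then for every Borel set $O\subset\RR^4$,
\[
-\inf_{\operatorname{int}O}I\le\liminf_{T\to\infty}\frac1T\log\PP(\hpsi\in O)\le\limsup_{T\to\infty}\frac1T\log\PP(\hpsi\in O)\le-\inf_{\overline O}I,
\]
where $I$ is given in Definition \ref{Def_I}. The function $I$ is nonnegative, has compact level sets, and vanishes exactly at $\psi$.
\end{Thm}

\begin{proof}
By Lemma \ref{Lem_good}, the family $(\hpsi)$ is exponentially tight. By \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}, the LDP with the good rate function $I$ follows once we show, for every $\psi'\in\RR^4$, that
\begin{equation}\label{local}
\lim_{\rho\to0}\limsup_{T\to\infty}\frac{\log\PP(|\hpsi-\psi'|<\rho)}T\le-I(\psi')\le\lim_{\rho\to0}\liminf_{T\to\infty}\frac{\log\PP(|\hpsi-\psi'|<\rho)}T .
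\end{equation}
Theorem \ref{Thm_Cramer}, with $x$ a small multiple of $\sqrt T$, then gives $I(\psi')>0$ for $\psi'\ne\psi$. Since $I$ attains its infimum $0$, we also get $I(\psi)=0$.

\emph{Step 1: reduction of the upper bound.} Fix $K$, and take $\Omega_T$ from Lemma \ref{Lem_good}. On $\Omega_T\cap\{|\hpsi-\psi'|<\rho\}$, the first two coordinates in \eqref{score} are $O(\rho)$. In particular, $\Xi_T$ is bounded. Moreover,
\[
\ell_T\sigma_T-1=\det(J^{(1)}_T/T)\ge c,\qquad u_T\ge-\frac{y_0}T,\qquad v_T\ge-\frac{C\log T}T,\qquad u_Tv_T\le0 .
\]
Hence, as $T\to\infty$ and $\rho\to0$, all limit points of the possible values of $\Xi_T$ lie in a compact subset of $\cC(a',b')$. Since $K$ is arbitrary, a finite covering reduces the left inequality in \eqref{local} to the following claim. For every $\Xi\in\cC(a',b')$,
\begin{equation}\label{upper}
\lim_{\rho\to0}\limsup_{T\to\infty}\tfrac1T\log\PP(\Gamma_{T,\rho})\le-F_\delta(\Xi),\qquad\Gamma_{T,\rho}:=\Omega_T\cap\{|\hpsi-\psi'|<\rho,\ |\Xi_T-\Xi|<\rho\}.
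\end{equation}

Let $\widehat\delta$ consist of the last two coordinates of $\hpsi-\psi$. By \eqref{LR} and \eqref{LR0},
\[
\log\frac{\dd\PP}{\dd\QQ_\lambda}=-TF^0(\Xi_T)-\int_0^T\frac{\lambda(X_t)\widehat\delta(X_t)-\frac12\lambda(X_t)^2}{Y_t}\,\dd t .
\]
Suppose that, for some $(r,s,\lambda)$ and some function $V$,
\begin{equation}\label{hyp}
\int_0^T\Big(\frac{r+\lambda(X_t)\widehat\delta(X_t)-\frac12\lambda(X_t)^2}{Y_t}+sY_t\Big)\dd t\ge\int_0^TV(Z_t)\,\dd t-C
\end{equation}
holds on an event $\Gamma\subset\Gamma_{T,\rho}$. Then, for $p',q'\ge0$,
\begin{equation}\label{Cheb}
\PP(\Gamma)\le C\ee^{-T(F^0(\Xi)-r\ell-s\sigma+q'u+p'v-C\rho)}\,\EE_{\QQ_\lambda}\Big(\ee^{-\int_0^TV(Z_t)\dd t}\,Y_T^{-p'}\ee^{q'Y_T}\Big).
\end{equation}

\emph{Step 2: the upper bound for $\delta_2\ne0$.} Fix $\xi\in\cD_\delta$ and $\eta>0$. Put $\cE:=\cE_\delta(\xi)$, $p:=\sqrt{2(r+w_*)}$ and $q:=\sqrt{2s}$, and take $p',q'$ as in Lemma \ref{Lem_FK}. The quadratic polynomial $r+w$ is positive and has a positive leading coefficient. So $V_\xi\ge c((1+x^2)/y+y)$, and the set $\{V_\xi\le\cE\}$ is compact.

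Take $g>0$ with $(\cA_\lambda-V_\xi+\cE)g=0$. For small $\eps>0$,
\[
(\cA_\lambda-V_\xi+\cE-\eta)(g+\eps)=-\eta g+\eps(\cE-\eta-V_\xi)\le0 .
\]
By Lemma \ref{Lem_FK}, the expectation in \eqref{Cheb} with $V=V_\xi$ is at most $C\ee^{-(\cE-\eta)T}$.

On $\Gamma_{T,\rho}$ we have $|\lambda(x)(\widehat\delta(x)-\delta(x))|\le C\rho(1+x^2)$. Thus \eqref{hyp} holds with $V=(1-C\rho)V_\xi$. We apply \eqref{Cheb} with $(1-C\rho)(V_\xi,p',q')$ in place of $(V,p',q')$, and then Jensen's inequality. This bounds the limit in \eqref{upper} by
\[
-\big(F^0(\Xi)+\cE-\eta-r\ell-s\sigma+q'u+p'v\big).
\]
Let $\eta\to0$, $p'\to p+1$ and $q'\to q$, and optimize over $\xi$.

\emph{Step 3: the upper bound for $\delta_2=0$.} Now $\lambda$ has to follow the estimator. Fix $p,q,\eta>0$ and $p',q'$ as in Lemma \ref{Lem_FK}. Let $\lambda$ run through a $T^{-3}$-net of the disc $\{|\lambda-\delta|\le\rho\}$ with $O(T^6)$ points. Since $|J_T|\le CT^3$ on $\Omega_T$, inequality \eqref{hyp} holds on $\Gamma_{T,\rho}\cap\{|\widehat\delta-\lambda|\le T^{-3}\}$ with
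\[
r=\frac{p^2}2,\qquad s=\frac{q^2}2,\qquad V=\frac{p^2+\lambda(x)^2}{2y}+\frac{q^2y}2 .
\]
Put $p_1:=\sqrt{p^2+\delta_1^2}$, $E:=q(p_1+\frac12)$, $f:=y^{p_1}\ee^{-qy}$ and $g:=\exp(k\sqrt{1+x^2})$, where $k>0$ and $k+k^2\le q^2/2$. The function $f$ is bounded. For $\rho\le\min(1,\theta/2)$ we have, with constants independent of $\rho$ and $\lambda$,
\[
(\cA_\lambda-V+E)f=\frac{\delta_1^2-\lambda(x)^2}{2y}f\le\frac{C_1\rho}yg,\qquad
(\cA_\lambda-V+E)g\le\Big(C_1-2c_1\Big(\frac1y+y+|x|\Big)\Big)g .
\]
Choose $\eps>0$ such that $\eps C_1g\le\eta f$ on the compact set $\{c_1(1/y+y+|x|)\le C_1\}$. If $C_1\rho\le\eps c_1$, then $(\cA_\lambda-V+E-\eta)(f+\eps g)\le0$ on $\HH$. So Lemma \ref{Lem_FK} applies uniformly over the net.

Sum \eqref{Cheb} over the net, and let $T\to\infty$ and $\rho\to0$. Then let $\eta\to0$, $p'\to p+1$ and $q'\to q$. In view of \eqref{Fexpl}, optimizing over $p$ and $q$ gives \eqref{upper}.

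\emph{Step 4: the lower bound for $\delta_2\ne0$.} Fix $\Xi\in\cC(a',b')$ with $F:=F_\delta(\Xi)<\infty$, and put $\zeta:=(\ell,\sigma,0)$. It suffices to prove that, for every $\rho>0$,
\begin{equation}\label{lower}
\liminf_{T\to\infty}\tfrac1T\log\PP\big(|A_T/T-\zeta|+|u_T-u|+|v_T-v|<4\rho\big)\ge-F-3\rho .
\end{equation}
Indeed, on this event $|M_T(\psi')|\le C\rho T$ by \eqref{score}. On its intersection with $\Omega_T$, taken with $K>|F|+1$, we therefore have $|\hpsi-\psi'|\le C\rho$, where $C$ does not depend on $\rho$.

If $u=v=0$, then $F=R(\zeta)$, and \eqref{lower} follows from Lemma \ref{Lem_bulk}. Otherwise we claim that
\begin{equation}\label{minimax}
\inf\{R(\zeta-\zeta_1)+\chi\}=F,
\end{equation}
where the infimum is over the pairs $(\zeta_1,\chi)$ in Lemma \ref{Lem_end}. Substitution and the last statement of Lemma \ref{Lem_bulk} give
\[
R(\zeta-\zeta_1)+\chi=F^0(\Xi)+v+\sup_{\xi\in\cD_\delta}\{\cE_\delta(\xi)-r\ell-s\sigma+\Pi\},
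\]
where, in cases (i) and (ii) respectively,
\[
\Pi=s\sigma_1+\frac{u^2}{2\sigma_1},\qquad\Pi=\ell_1\Big(r+w(x_1)+\frac12(\mu-\lambda(x_1))^2\Big)+\frac{v^2}{2\ell_1}.
\]
The function $\Pi$ is affine in $\xi$. For $\xi\in\cD_\delta$, it is convex with compact sublevel sets as a function of $\sigma_1\in(0,\infty)$, respectively of $(\ell_1,\ell_1x_1,\ell_1\mu)\in(0,\infty)\times\RR^2$. In case (ii) this holds because the first term is the perspective of a positive, strictly convex quadratic polynomial in $(x_1,\mu)$. The minimum of $\Pi$ is $u\sqrt{2s}$, respectively $v\sqrt{2(r+w_*)}$. So Lemma \ref{Lem_A2} yields \eqref{minimax}.

Choose $(\zeta_1,\chi)$ with $R(\zeta-\zeta_1)+\chi\le F+\rho$. Take $\nu$ and $t_T$ from Lemma \ref{Lem_end}, and take $n$ from Lemma \ref{Lem_bulk} applied at $\zeta-\zeta_1$. Let $D_{n'}$ contain $\overline{D_n}$ and the support of $\nu$. The process killed outside $D_{n'}$ has a positive continuous transition density, so
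\[
\PP_z(\tau_{n'}>1,\ Z_1\in\cdot\,)\ge c\,\nu(\cdot),\qquad z\in D_n .
\]
By \eqref{expineq}, we also have $\PP_z(\tau_{n'}>1,\ |A_1|>\rho T)\le C\ee^{-cT^2}$, uniformly in $z\in D_n$. Apply Lemma \ref{Lem_bulk} on $[0,T-1-t_T]$, these two bounds on the next unit interval, and Lemma \ref{Lem_end} on $[T-t_T,T]$. The Markov property gives \eqref{lower}.

\emph{Step 5: the lower bound for $\delta_2=0$.} Every ball about $\psi'$ contains $\psi'+(0,0,0,\eps)$ for small $\eps>0$. By Step 4, it is therefore enough to show, for $\Xi\in\cC(a',b')$, that
\begin{equation}\label{usc}
\limsup_{\eps\downarrow0}F_{(\delta_1,\eps)}(\Xi)\le F_{(\delta_1,0)}(\Xi).
\end{equation}
Let $S$ be the supremum in \eqref{Fexpl}. For $(r,s,\lambda_1)\in P:=[0,\infty)^2\times\RR$, put
\[
\Psi_n^{\eps,\lambda_2}(r,s,\lambda_1):=\cE^n_{(\delta_1,\eps)}(r,s,\lambda)-r\ell-s\sigma+u\sqrt{2s}+v\sqrt{2r}.
\]
This function is concave on $P$ and continuous in all five variables. As $n\to\infty$, the functions $\Psi_n^{0,0}$ decrease to a limit $\Psi$. By Lemma \ref{Lem_dom}, $\Psi=-\infty$ unless $r+\lambda_1\delta_1-\lambda_1^2/2\ge0$. By Lemma \ref{Lem_expl} and the monotonicity of the eigenvalue in $(r,s)$, the function $\Psi$ is at most the expression in braces in \eqref{Fexpl}, with $p=\sqrt{2r}$ and $q=\sqrt{2s}$. Hence $\Psi\le S$. Since $\ell\sigma>1$, we also have $\Psi\to-\infty$ at infinity.

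Choose a point $\pi\in P$ with $\Psi(\pi)>-\infty$, and a closed ball $U$ about it such that $\Psi\le\Psi(\pi)-1$ on $P\cap\partial U$. On a compact set, the maxima of a decreasing sequence of continuous functions converge to the maximum of the limit. Given $\eta>0$, we can therefore fix $n$ such that
\[
\max_{P\cap U}\Psi_n^{\eps,\lambda_2}<S+\eta,\qquad\max_{P\cap\partial U}\Psi_n^{\eps,\lambda_2}<\Psi_n^{\eps,\lambda_2}(\pi)
\]
hold at $(\eps,\lambda_2)=(0,0)$. By continuity they hold for all small $(\eps,\lambda_2)$. Concavity then gives $\sup_P\Psi_n^{\eps,\lambda_2}<S+\eta$.

Points of $\cD_{(\delta_1,\eps)}$ satisfy $0<r+w_*\le r$ and $0<\lambda_2<2\eps$. Since $\cE_{(\delta_1,\eps)}\le\cE^n_{(\delta_1,\eps)}$, this proves \eqref{usc}.
\end{proof}

\begin{Rem}
For $\delta=0$, the functions $F_\delta(\ell,\sigma,u,0)$ and $F_\delta(\ell,\sigma,0,v)$ given by \eqref{Fexpl} are, after a change of variables, the two rate functions from which the LDP for the CIR process is derived in \cite[Section 5]{RC1}.

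A new effect appears in the direction of $m$. On $\cC(a,b)$ we have $\sigma=(a-u)/b$ and $\ell=(b-v)/\alpha$. After this substitution, the right side of \eqref{Fexpl} increases in $u$ and $v$, so its infimum is attained at $u=v=0$. Carrying out the maximization gives
\[
I(a,b,m+d,\theta)=
\begin{cases}
\dfrac{bd^2}{2\alpha},&|d|\le\alpha,\\[3mm]
\dfrac b{2a}\Big(|d|+\dfrac12\Big)^2-\dfrac b4,&|d|>\alpha.
\end{cases}
\]
Thus the rate equals the Kullback--Leibler rate $bd^2/(2\alpha)$ up to $|d|=a-\frac12$, where its second derivative jumps. Beyond that point it is strictly smaller.
\end{Rem}

\section{Deviations of least squares estimator}\label{sec_lse}

Let $\overline X_T:=T^{-1}\int_0^TX_t\,\dd t$. When $m$ is unknown, the LSE of $\theta$ is
\[
\widehat\theta_T^{\mathrm{LSE}}=\frac{(X_T-X_0)\overline X_T-\int_0^TX_t\,\dd X_t}{\int_0^T(X_t-\overline X_T)^2\,\dd t}.
\]
It is strongly consistent and asymptotically normal \cite[Theorems 6.2 and 8.3]{BDLP}. Unlike the MLE, however, it is not exponentially consistent. Subexponential deviations of unbounded additive functionals of diffusions are studied, in a different setting, in \cite{BBLZ}.

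\begin{Pro}
If $\psi\in\Theta$, then $\PP(\widehat\theta_T^{\mathrm{LSE}}<0)\ge\ee^{-C\sqrt T}$ for all large $T$.
\end{Pro}

\begin{proof}
By It\^o's formula, the estimator is negative if and only if
\[
(X_T-\overline X_T)^2>\int_0^TY_t\,\dd t+(X_0-\overline X_T)^2 .
\]
Put $R:=2\ee^b\sqrt T$. By \eqref{PG}, $\PP(R\le Y_{T-1}\le R+1)\ge\ee^{-C\sqrt T}$. Given such a value of $Y_{T-1}$, the integral $\int_{T-1}^TY_t\,\dd t$ has mean at least $2\sqrt T$ and variance $O(\sqrt T)$. By Chebyshev's inequality and Lemma \ref{Lem_good}, the event
\[
\Gamma:=\Big\{\int_{T-1}^TY_t\,\dd t\ge\sqrt T,\ \int_0^TY_t\,\dd t\le C_1T\Big\}
\]
has probability at least $\ee^{-C\sqrt T}$ for a suitable $C_1$.

Given $Y$, the process $X$ is Gaussian. On $\Gamma$, the conditional variance of $X_T-\overline X_T$ is
\[
\int_0^T\Big(\ee^{-\theta(T-t)}-\frac{1-\ee^{-\theta(T-t)}}{\theta T}\Big)^2Y_t\,\dd t\ge c\sqrt T .
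\]
Hence $(X_T-\overline X_T)^2>(C_1+1)T$ with conditional probability at least $\ee^{-C\sqrt T}$. On $\Gamma$, the variable $\overline X_T$ has bounded conditional mean and conditional variance $O(1/T)$. So $(X_0-\overline X_T)^2>T$ has conditional probability at most $C\ee^{-cT^2}$, and the claim follows.
\end{proof}

\appendix

\bigskip
\noindent{\bf\Large Appendix}

\section{Principal eigenvalues and a minimax theorem}

Parts (i) and (ii) of the first lemma can be found in Pinsky \cite[Chapters 3 and 4]{Pin}. The smooth dependence on parameters follows from the perturbation theory of simple isolated eigenvalues, see Kato \cite[Chapter VII]{Kato}. Part (iii) is \cite[Lemma 1.1]{BNV}.

\begin{Lem}\label{Lem_A1}
Let $V$ be smooth on $\HH$. Let $D_n\uparrow\HH$ be bounded smooth domains with $\overline{D_n}\subset D_{n+1}$ and exit times $\tau_n$.

{\rm(i)} The principal Dirichlet eigenvalue $\cE^n$ of $-\cA_\lambda+V$ on $D_n$ is real, simple and isolated. It decreases when the domain grows and increases with $V$. It is a smooth function of any parameters on which $\lambda$ and $V$ depend polynomially. For every initial value in $D_n$,
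\[
\lim_{T\to\infty}\frac1T\log\EE_{\QQ_\lambda}\Big(\ee^{-\int_0^TV(Z_t)\dd t};\tau_n>T\Big)=-\cE^n .
\]

{\rm(ii)} The limit $\cE:=\lim_n\cE^n$ does not depend on the choice of $(D_n)$. If it is finite, then $(\cA_\lambda-V+\cE)g=0$ has a positive solution $g\in C^2(\HH)$. If $(\cA_\lambda-V+E)f\le0$ for some positive $f\in C^2(\HH)$, then $E\le\cE$.

{\rm(iii)} The principal Dirichlet eigenvalue of a uniformly elliptic operator on the unit disc is bounded above in terms of the ellipticity constants and the supremum norms of the coefficients.
\end{Lem}

The second lemma is a special case of the lop-sided minimax theorem in Aubin and Ekeland \cite[Section 6.2]{AE}.

\begin{Lem}\label{Lem_A2}
Let $U$ and $W$ be nonempty convex subsets of Euclidean spaces, and let $f:U\times W\to\RR$. Suppose that $f(u,\cdot)$ is concave for every $u$, and that $f(\cdot,w)$ is convex with compact sublevel sets for every $w$. Then $\inf_U\sup_Wf=\sup_W\inf_Uf$.
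\end{Lem}

\end{document}
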